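# Noise-driven synaptic pruning in networks without symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Connections in the brain are directed, and a synapse rarely has an equal partner running the other way. Can fluctuations in activity still tell such a network which synapses it can spare? Moore and Chaudhuri proposed a local, covariance-based rule, noise-prune, and proved that it preserves the spectrum of symmetric, diagonally dominant networks. Here we remove the symmetry assumption. On any stable diagonally dominant network of $N$ neurons, the unmodified rule preserves the resolvent at all timescales and every singular value to relative error $\epsilon$, while keeping $\tilde O(N^{5/3}\epsilon^{-4/3})$ synapses. Both exponents are sharp for this rule. We then add a local form of synaptic scaling. The resulting rule keeps only $\tilde O(N/\epsilon^2)$ synapses, preserves trajectories for all time, extends beyond diagonal dominance, and has the original theorem as a special case. Both guarantees rest on a bound for the response of a non-normal network in terms of its own noise covariance.

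## 1 Introduction

Neural circuits discard many of their synapses and go on working. Whether a synapse is dispensable depends on the whole circuit, but the decision to remove it must be made locally. Moore and Chaudhuri [1] showed that noise can supply the missing information. In a symmetric, diagonally dominant network, the noise-driven covariance of two neurons determines their effective resistance. Sampling by effective resistance [2] then preserves the spectrum with $O(N\log N/\epsilon^2)$ synapses.

That argument uses symmetry twice. Symmetry makes the covariance proportional to the inverse of the coupling matrix, and it allows the two directions of a connection to be removed together. In a directed network the first identity generally fails, and independent removals create imbalances that can accumulate along pathways. Simulations suggest that the rule still works [1, 3], but a recent study notes that the guarantees do not cover the asymmetric networks on which it is tested [3].

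Here we overcome both obstacles for linear networks. We show that the covariance bounds the network's response at every frequency, up to one logarithm. We then determine, up to logarithms, how far the imbalances can accumulate in the worst case. The answer is that noise-prune needs about $N^{2/3}$ synapses per neuron, which is a vanishing fraction of a dense network. Finally, we show that a homeostatic mechanism guided by the same noise reduces this number to a polylogarithm.

## 2 Problem setup

We study networks of $N\ge2$ neurons obeying
$$\dot x=Ax+b(t),\qquad A=-D+W. \tag{1}$$
The leak matrix $D$ is diagonal. The weight $w_{ij}$ from neuron $j$ to neuron $i\ne j$ may have either sign. Put $B=-A$ and $S=(B+B^\top)/2$, and assume that $S$ is positive definite. Let $\lambda$ and $\lambda_{\max}$ be its extreme eigenvalues, and set $\kappa=\lambda_{\max}/\lambda$ and $L=\log(2N\kappa)$. The notation $\tilde O$ hides powers of $L$, and "w.h.p." means with probability $1-O(1/N)$. Unmarked norms are Euclidean or operator norms, $\|x\|_P^2=x^*Px$, and $\mathbf 1_i$ is the $i$th unit vector.

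Under unit white noise the activity has covariance $C=\int_0^\infty e^{-Bt}e^{-B^\top t}dt$, which solves $BC+CB^\top=I$. A synapse is always written $e=(i,j)$, with $i$ postsynaptic. Define
$$\omega_e=|w_{ij}|,\qquad s_e=\operatorname{sgn}w_{ij},\qquad v_e=\mathbf 1_i-s_e\mathbf 1_j,\qquad R_e=v_e^\top Cv_e=C_{ii}+C_{jj}-2s_eC_{ij}.$$

The network is *diagonally dominant* if $D_{ii}\ge\max(\sum_j|w_{ij}|,\sum_j|w_{ji}|)$ for every $i$. For symmetric weights this is the hypothesis of [1]. Under diagonal dominance, $2S-\sum_e\omega_ev_ev_e^\top$ is diagonal and nonnegative, and $S\succ0$ is equivalent to stability. For a general network, let $\gamma\ge1$ be the least number with $\sum_e\omega_ev_ev_e^\top\preceq2\gamma S$. Thus $\gamma=1$ in the diagonally dominant case. Since $I/(2\lambda_{\max})\preceq C\preceq I/(2\lambda)$ and $\operatorname{tr}(2SC)=N$,
$$1/\lambda_{\max}\le R_e\le1/\lambda,\qquad\sum_e\omega_eR_e\le\gamma N. \tag{2}$$

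Tildes refer to the pruned network, and $E=\tilde B-B$. We use two measures of similarity. The first compares the resolvents $G_z=(zI+B)^{-1}$, which give the response to inputs growing on the timescale $1/z$:
$$\|\tilde G_z-G_z\|\le\frac{\epsilon}{z+\lambda}\qquad\text{for all real }z\ge0. \tag{3}$$
For $\epsilon<1/2$, this preserves every singular value within a factor $(1+2\epsilon)/(1-2\epsilon)$. It also places each eigenpair of either network near an approximate eigenpair of the other (SI S1).

The second measure controls trajectories. Set $\Lambda=2$ if $A$ is normal and $\Lambda=15+2\log\kappa$ otherwise. We require
$$\|U^{-1/2}EU^{-1/2}\|\le\epsilon,\qquad\text{where }U=\tfrac12\big(S+(\Lambda C)^{-1}\big). \tag{4}$$
For normal networks $C=(2S)^{-1}$ and $U=S$. For symmetric networks, Eq. 4 is therefore exactly the guarantee of [1]. In general, with $\epsilon'=\epsilon/(1-\epsilon)$, it implies (SI S1)
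$$\sup_{t\ge0}\|e^{\tilde At}-e^{At}\|\le2\epsilon',\qquad\int_0^t\|x-\tilde x\|_U^2\le\epsilon'^2\int_0^t\|x\|_U^2. \tag{5}$$
The second inequality holds for every $t$ and every shared input and initial condition.

## 3 Two unsupervised noise-driven pruning rules

**Noise-prune.** Each synapse survives independently with probability
$$p_e=\min(1,K\omega_eR_e),$$
and a surviving weight is divided by $p_e$. Each leak changes by the change in the neuron's total absolute input weight. This is the matched-diagonal rule of [1].

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $A$ be diagonally dominant, let $0<\epsilon<1$, and suppose that $cL^cN^{2/3}\epsilon^{-4/3}\le K\le N$. Then noise-prune keeps at most $KN$ synapses in expectation and satisfies Eq. 3 w.h.p.*

**Theorem 2.** *For large $N$ and $\log^2N\le K\le N/10$, there is a diagonally dominant excitatory network with no reciprocal connections and $\kappa=N^{O(1)}$ on which noise-prune keeps $\Omega(KN)$ synapses in expectation. On this network, for every $\epsilon\le1/10$, Eq. 3 holds with probability at most $O(\epsilon K^{3/4}/\sqrt N)+o(1)$.*

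To see where the exponent comes from, picture a chain of tightly coupled assemblies with about $\sqrt K$ neurons each. Pruning biases each link by about $K^{-1/2}$ in a random direction. Over $N/\sqrt K$ links these biases add up to $\sqrt N/K^{3/4}$. Theorem 1 says that no network is substantially worse.

**Noise-prune with scaling.** Neurons can prevent these biases by regulating their total synaptic weight, as in synaptic scaling [4], separately for partners at different levels of correlation. The rule has three steps.

1. *Pairs.* Synapses with $w_{ij}=w_{ji}$ are treated by noise-prune, with one coin per pair. The next two steps concern the remaining synapses.

2. *Tagging.* Let $T=\lceil3\log_2N\rceil$. Round $q=0,1,\dots$ has resolution $\Delta_q=2^{\lfloor q/3\rfloor}\lambda_{\max}^{-1/2}$. It uses $T$ independent samples $x\sim\mathcal N(0,C)$ of the noise-driven activity, each with an independent shared offset $\theta$ uniform on $[0,1]$. Neuron $i$ rounds each sample to $\operatorname{sgn}(x_i)\lfloor|x_i|/\Delta_q+\theta\rfloor$, producing a tag $\tau_i\in\mathbb Z^T$. Synapse $e$ joins pool $q(e)$, the first round in which $\tau_i=s_e\tau_j$.

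3. *Fluctuation and scaling.* For one unit of time, the normalized strengths $m_e=K\Delta_{q(e)}^2\omega_e(t)$ follow
$$dm_e=\sqrt{m_e}\,d\beta_e-m_e\big(d\alpha^{\rm in}_{q(e),i}+d\alpha^{\rm out}_{q(e),j}\big). \tag{6}$$
The $\beta_e$ are independent Brownian motions. The factors $\alpha$ hold each neuron's total incoming and total outgoing strength in each pool constant. A synapse that reaches zero is removed.

Neither rule creates a synapse or changes its sign. Apart from shared scalar signals, a synapse uses only its own strength and quantities held by its two neurons.

**Theorem 3.** *Let $A$ be any network with $S\succ0$, let $0<\epsilon<1$, and set $K=c\gamma\Lambda\epsilon^{-2}\log N$ for a large absolute constant $c$. Noise-prune with scaling satisfies Eqs. 4 and 5 w.h.p. The expected number of surviving synapses is*
$$O\big(\gamma^2N\log^3N\,\log(2\kappa)/\epsilon^2\big).$$
*If $A$ is symmetric, it is $O(\gamma^2N\log N/\epsilon^2)$.*

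For symmetric, diagonally dominant $A$, only step 1 acts, and Theorem 3 reduces to the theorem of [1] up to the constant.

## 4 Proofs

We first relate covariance to response and then analyze the two rules in turn. Theorem 2 is proved in Section 5.

We use the matrix Freedman inequality [5]. Let $Y_t$ be a martingale of $n_1\times n_2$ matrices with $Y_0=0$ and increments $H_t$ of norm at most $\rho$. Suppose that $\sum_t\mathbb E_{t-1}H_tH_t^\top$ and $\sum_t\mathbb E_{t-1}H_t^\top H_t$ both have norm at most $\sigma^2$. Then
$$\Pr\big[\max_t\|Y_t\|\ge u\big]\le(n_1+n_2)\exp\Big(-\frac{u^2/2}{\sigma^2+\rho u/3}\Big). \tag{7}$$

### 4.1 Response bounds from noise-driven covariance

**Lemma 1.** *If $\operatorname{Re}z\ge0$, then $\|C^{-1/2}G_zC^{-1/2}\|\le\Lambda$ and $\|U^{1/2}G_zU^{1/2}\|\le1$.*

*Proof.* For $x=G_zf$ we have $\|x\|_S^2\le\operatorname{Re}x^*(zI+B)x$. Applying the same reasoning to the adjoint gives
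$$\|G_zf\|_S^2\le|f^*G_zf|,\qquad\|G_z^*f\|_S^2\le|f^*G_zf|. \tag{8}$$
In particular $\|S^{1/2}G_zS^{1/2}\|\le1$, which settles the normal case.

In general, write $y(t)=e^{-B^\top t}y$ and $h_y(t)=(2S)^{1/2}y(t)$. Since $\frac d{dt}\langle y(t),x(t)\rangle=-\langle h_y(t),h_x(t)\rangle$,
$$y^*e^{-Bt}x=\int_0^\infty\langle h_y(t+u),h_x(u)\rangle\,du,\qquad\|y(t)\|^2=\int_t^\infty\|h_y\|^2.$$
Integrating these identities over $t$ gives
$$|y^*G_zx|\le\int_0^\infty\|h_y\|\cdot\int_0^\infty\|h_x\|,\qquad\|y\|_C^2=\int_0^\infty\|y(t)\|^2dt=\int_0^\infty t\|h_y(t)\|^2dt.$$
Put $t_0=1/(2\lambda_{\max})$ and $t_1=1/\lambda$. We bound $\int\|h_y\|$ by Cauchy–Schwarz on three ranges.

- The interval $[0,t_0]$ contributes at most $\sqrt{t_0}\|y\|\le\|y\|_C$.
- The interval $[t_0,t_1]$ contributes at most $\sqrt{\log2\kappa}\,\|y\|_C$.
- For $k\ge1$, the interval $[kt_1,(k+1)t_1]$ contributes at most $\sqrt{t_1}\|y(kt_1)\|\le e^{1-k}\sqrt{t_1}\|y(t_1)\|\le e^{1-k}\|y\|_C$. The last step holds because $\|y(t)\|$ decreases.

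The total is at most $(2.6+\sqrt{\log2\kappa})\|y\|_C\le\sqrt\Lambda\|y\|_C$, which proves the first claim.

Now let $V=(\Lambda C)^{-1}$ and $J=[S^{1/2}\ \ V^{1/2}]$. By the first claim and Eq. 8, all four blocks of $J^\top G_zJ$ have norm at most $1$. Hence $\|J^\top G_zJ\|\le2$, and $JJ^\top=2U$ gives the second claim. ∎

### 4.2 Independent pruning (Theorem 1)

In this subsection $X\lesssim Y$ means $X\le c'L^{c'}Y$ for an absolute constant $c'$ that does not depend on $c$. Put $\delta=\sqrt N/K^{3/4}$. If $c$ is large, any quantity $\lesssim\delta$ is below $\epsilon/4$.

First fix $z\ge\lambda$ and replace $B$ by $B/z$. This leaves $\kappa$ and the $p_e$ unchanged, so we may assume $z=1$ and $\lambda_{\max}\le\kappa$. Define
$$r(v)=\Lambda v^\top Cv,\qquad r_e=r(v_e)\ge1/\kappa,\qquad\ell_e=\omega_er_e.$$
Only the synapses in $\mathcal E=\{e:p_e<1\}$ can change, and these satisfy $\ell_e=\Lambda p_e/K\lesssim1/K$. We will reveal their coins one at a time and follow the resolvent.

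**Partly pruned networks.** At every stage, the identity plus the current version of $B$ has the form
$$M=\operatorname{diag}(\mu)+\sum_e\omega_e'\mathbf 1_iv_e^\top,\qquad\mu_i\ge1,\quad\omega_e'\ge0.$$
We call such a matrix a *state*. A state is dominant along rows but need not be dominant along columns. Let $G=M^{-1}$ and define the row vectors $F_e=\omega_e'v_e^\top G$. The entry $F_{eu}$ is the current through $e$ when neuron $u$ receives unit input.

Let $\bar M$ be $M$ with every sign $s_e$ replaced by $+1$. The triangle inequality gives Kato's inequality $(\bar M|g|)_k\le\operatorname{sgn}(g_k)(Mg)_k$, and the same holds for the transposes. Examining a negative minimum gives the comparison principle: if $f\ge0$ on a set of neurons and $\bar Mf\ge0$ off that set, then $f\ge0$ everywhere. Together these yield $\|Gx\|_\infty\le\|x\|_\infty$ and $|G_{ku}|\le G_{uu}$.

**Lemma 2.** *In every state, the numbers $F_{ei}$ are nonnegative, and their sum over the synapses onto $i$ is at most $1$. Moreover $\|F_e\|_1\le2F_{ei}/G_{ii}$. If $|G_{ui}|\le G_{ii}/2$, then $|F_{eu}|\le5F_{ei}G_{uu}/G_{ii}$.*

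*Proof.* The first statement follows from $|G_{ji}|\le G_{ii}$ and $(MG)_{ii}=1$.

Let $\chi=G\mathbf 1_i/G_{ii}$ and $\varphi=\mathbf 1-|\chi|\ge0$. Then $\bar M\varphi\ge1$ off $i$, and $\varphi_j\le v_e^\top\chi$. For $g=Gx$, the vector $f=g-g_i\chi$ vanishes at $i$ and satisfies $Mf=x$ off $i$. Whenever $|f|\le t\varphi$, we obtain
$$|F_ex|\le\omega_e'\big(|g_i|\,v_e^\top\chi+|f_j|\big)\le(|g_i|+t)F_{ei}/G_{ii}.$$
If $\|x\|_\infty\le1$, then $|g_i|\le1$, and comparison allows $t=1$. If $x=\mathbf 1_u$ and $\varphi_u\ge1/2$, then $|g_i|\le G_{uu}$ and $|f_u|\le2G_{uu}$. Comparison off $\{i,u\}$ then allows $t=4G_{uu}$. ∎

The next lemma limits the total current through synapses whose activity lies near a common level.

**Lemma 3.** *In any state, let $g=G\mathbf 1_u$, let $\pi$ be a nonnegative vector, and let $h\in[0,1]$. Let $\mathcal S$ be a set of synapses with $\omega_e'=\omega_e$, $\big||g_i|-h\big|\le8r_e$ and $|v_e^\top g|\le2r_e$. Writing $t^-=\max(-t,0)$,*
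$$\sum_{e\in\mathcal S}\pi_i\frac{F_{eu}^2}{\ell_e}\lesssim\pi_u+\sum_l(\bar M^\top\pi)_l^-\,|g_l|.$$

*Proof.* Let $\Psi$ be the even function with $\Psi(0)=0$ and $\Psi''(t)=1/\big(\kappa^{-1}+\big||t|-h\big|\big)$. All entries of $g$ lie in $[-1,1]$. On this interval $|\Psi'|\le2\log(1+\kappa)\lesssim1$ and $0\le\Psi(t)\le t\Psi'(t)\lesssim|t|$.

By convexity, $\mathcal D_e=\Psi(s_eg_j)-\Psi(g_i)+\Psi'(g_i)v_e^\top g$ is nonnegative. For $e\in\mathcal S$ we have $\Psi''\ge1/(11r_e)$ between $g_i$ and $s_eg_j$, so $\omega_e\mathcal D_e\ge F_{eu}^2/(22\ell_e)$. Multiplying row $i$ of $Mg=\mathbf 1_u$ by $\Psi'(g_i)$ gives
$$(\bar M\Psi(g))_i+\sum_{e\text{ onto }i}\omega_e'\mathcal D_e\le\Psi'(g_i)(\mathbf 1_u)_i.$$
Multiply by $\pi_i$ and sum over $i$. ∎

**The unpruned network.** Let $G^0=(I+B)^{-1}$ and $a_i=G^0_{ii}$. Column dominance makes $I+B^\top$ a state as well, so $|G^0_{iu}|\le\min(a_i,a_u)$.

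Take $v=\mathbf 1_i\pm\mathbf 1_k$ with $k\ne i$, and let $y=(G^0)^\top v$. By comparison, $|y|$ is largest at $i$ or $k$. Also $y_i\ge0$ and $\pm y_k\ge0$, so $\|y\|_\infty\le v^\top y$. Lemma 1 now gives
$$|v^\top G^0\mathbf 1_u|\le r(v)\qquad\text{for all }u. \tag{9}$$

Let $\mathcal N_e$ be the set of neurons $k$ with $r(\mathbf 1_i\pm\mathbf 1_k)\le r_e$ for some choice of sign, and let $n_e=|\mathcal N_e|$. At most $n$ synapses onto a given neuron have $n_e\le n$. Indeed, the one with the largest $r_e$ has all their presynaptic neurons in its set $\mathcal N_e$.

Call $e\in\mathcal E$ *long* if $r_e>a_i/8$, and *short* otherwise. Put $\nu_e=N$ for long synapses and $\nu_e=\max(n_e,\sqrt K)$ for short ones. The preceding count gives $\sum_e1/n_e\le N(1+\log N)$, and therefore
$$\nu_e\ge\sqrt K,\qquad\sum_{e\in\mathcal E}\ell_e/\nu_e\lesssim N/K. \tag{10}$$

Define the seminorm $\|g\|_*^2=\sum_{e\in\mathcal E}\nu_e(\omega_ev_e^\top g)^2/\ell_e$. We claim that $\|g\|_*^2\lesssim N$ for $g=G^0\mathbf 1_u$. We apply Lemma 3 with $\pi=\mathbf 1$, using Eq. 9 and $\bar M^\top\mathbf 1\ge0$.

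- With $h=0$, it gives $\sum_{\rm long}F_{eu}^2/\ell_e\lesssim1$.
- With $h=|g_k|$, it gives $\sum_{e:\,k\in\mathcal N_e}F_{eu}^2/\ell_e\lesssim1$. Summing over $k$ yields $\sum_en_eF_{eu}^2/\ell_e\lesssim N$.
- At most $N\sqrt K$ short synapses have $n_e<\sqrt K$, and each contributes at most $\sqrt K\ell_e\lesssim K^{-1/2}$.

These three bounds prove the claim. Hence $\Gamma=\sqrt N+\max_u\|G^0\mathbf 1_u\|_*$ satisfies $\Gamma\lesssim\sqrt N$.

**Good states.** Put $H=G-G^0$. A state is *good* if, for all neurons $u,k$ and all $v$ as in Eq. 9:

- (G1) $|v^\top H\mathbf 1_u|\le r(v)$ and $|H_{ku}|\le a_k/2$;
- (G2) $\|H\mathbf 1_u\|_*\le\Gamma$;
- (G3) $\|H\mathbf 1_u\|_{I+S}\le\sqrt{a_u}$;
- (G4) $\|H\|\le1$.

These are $O(N^3)$ conditions of the form $\|\Phi H\Theta\|\le1$, where $\Phi$ and $\Theta$ are fixed matrices with dimensions at most $N^2$.

From now on, consider a good state, and let $e$ range over the synapses of $\mathcal E$ whose coins are unrevealed. Since $\|G^0\mathbf 1_i\|_{I+S}^2=a_i$, Eq. 9 and Lemma 2 give
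$$\|G\mathbf 1_i\|_{I+S}^2\le4a_i,\qquad|F_{eu}|\le2\ell_e,\qquad a_i\|F_e\|_1\le4F_{ei}\le8\ell_e,\qquad a_iF_{eu}^2\lesssim a_u\ell_e^2. \tag{11}$$
The last bound is immediate if $a_u\ge a_i/6$. Otherwise $|G_{ui}|\le3a_u/2\le G_{ii}/2$, and Lemma 2 gives $|F_{eu}|\le30\ell_ea_u/a_i$. The middle two bounds also imply $a_i\|F_e\|^2\le8\ell_eF_{ei}\le16\ell_e^2$.

We next show that
$$\sum_e\frac{\nu_eF_{eu}^2}{\ell_e}\lesssim N,\qquad\sum_e\frac{\nu_ea_iF_{eu}^2}{\ell_e}\lesssim Na_u,\qquad\sum_{\rm short}\frac{\nu_ea_i\|F_e\|^2}{\ell_e}\lesssim N. \tag{12}$$
The first bound follows from (G2).

For the other two, fix $k$ and take $\pi_l=|G_{kl}|$. Kato's inequality gives $\bar M^\top\pi\le\mathbf 1_k$, while the entries of $\bar M^\top\pi$ sum to $\mu^\top\pi\ge0$. Its negative part therefore has total mass at most $1$. Consequently the right side of Lemma 3 is at most $2G_{uu}\le3a_u$, and its sum over $u$ is at most $2$.

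If $e$ is short and $k\in\mathcal N_e$, then (G1) and Eq. 9 give $\pi_i\ge G_{ii}-2r_e\ge a_i/4$. They also show that Lemma 3 applies to these synapses with $h=|G_{ku}|$. Summing over $k$, we obtain
$$\sum_{\rm short}\frac{n_ea_iF_{eu}^2}{\ell_e}\lesssim Na_u,\qquad\sum_{\rm short}\frac{n_ea_i\|F_e\|^2}{\ell_e}\lesssim N.$$
By Eq. 11, each of the at most $N\sqrt K$ short synapses with $n_e<\sqrt K$ contributes $\lesssim a_u/\sqrt K$ and $\lesssim1/\sqrt K$ to the last two sums in Eq. 12. Finally, with $g=G\mathbf 1_u$,
$$\sum_{\rm long}a_iF_{eu}^2/\ell_e\le8\sum_e\omega_e(v_e^\top g)^2\le16\|g\|_S^2\le64a_u.$$
This proves Eq. 12.

**The influence of one synapse.** For each condition $(\Phi,\Theta)$, let $Z_e=\Phi G\mathbf 1_iF_e\Theta$. We claim that, for all coefficients $|\theta_e|\le1$,
$$\max_e\frac{\|Z_e\|}{p_e}\lesssim\delta,\qquad\Big\|\sum_e\frac{Z_eZ_e^\top}{p_e}\Big\|+\Big\|\sum_e\frac{Z_e^\top Z_e}{p_e}\Big\|\lesssim\delta^2,\qquad\frac1K\Big\|\sum_e\theta_eZ_e\Big\|\lesssim\delta. \tag{13}$$
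It suffices to have $\|Z_e\|\lesssim\ell_e$ and $\sum_e\nu_e\|Z_e\|^2/\ell_e\lesssim N$. By Eq. 10 and Cauchy–Schwarz, the three quantities are then $\lesssim1/K$, $\lesssim\delta^2$ and $\lesssim\delta^2$, respectively.

For (G1) and (G2) we have $\|Z_e\|\le3|F_{eu}|$. For (G3) we have $\|Z_e\|\le2\sqrt{a_i/a_u}\,|F_{eu}|$, and for (G4) we have $\|Z_e\|\le2\sqrt{a_i}\|F_e\|$. Eqs. 11 and 12 therefore cover everything except the contribution of long synapses to the sums for (G4).

For that contribution, restrict all sums to long synapses. Eq. 12 gives $\sum_eF_{eu}^2/\ell_e\lesssim1$, and Eq. 2 gives $\sum_e\ell_e\lesssim N$. Hence
$$\sum_e|F_{eu}|\lesssim\sqrt N,\qquad\sum_e\|F_e\|^2/\ell_e\lesssim N,\qquad\sum_e\|F_e\|\lesssim N.$$
Let $x,y$ be unit vectors and let $\psi=G^\top y$, so that $\|\psi\|\le2$ and $\psi_i^2\le4a_i$.

- We have $\|Z_ex\|^2\le4a_i\|F_e\|_1\sum_u|F_{eu}|x_u^2\le32\ell_e\sum_u|F_{eu}|x_u^2$. Thus $\sum_e\|Z_ex\|^2/p_e\lesssim\sqrt N/K$, which is at most $\delta^2$ because $K\le N$.
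- We have $\|Z_e^\top y\|^2=\psi_i^2\|F_e\|^2$. If $a_i\ge N^{-1/2}$, Lemma 2 gives $\sum_{e\text{ onto }i}\|F_e\|^2/\ell_e\le8/a_i\le8\sqrt N$. Otherwise $\psi_i^2\le4N^{-1/2}$. Each of these two groups contributes $\lesssim\sqrt N/K$ to $\sum_e\|Z_e^\top y\|^2/p_e$.
- It remains to bound $\sum_e|\psi_i||F_ex|$. Neurons with $a_i<N^{-2/3}$ contribute at most $2N^{-1/3}\sum_e\|F_e\|\lesssim N^{2/3}$. For the other neurons, consider the matrix with $(i,u)$ entry $\sum_{e\text{ onto }i}|F_{eu}|$. Its row sums are at most $4N^{2/3}$ and its column sums are $\lesssim\sqrt N$, so its norm is $\lesssim N^{7/12}$. Finally, $N^{2/3}/K=\delta^{4/3}\le\delta$.

This proves Eq. 13.

**Revealing the coins.** Reveal the coins in uniformly random order, and stop at the first state that is not good. Revealing $e$ adds $\xi_e\omega_e\mathbf 1_iv_e^\top$ to $M$, where $\mathbb E\xi_e=0$, $|\xi_e|\le1/p_e$ and $\mathbb E\xi_e^2\le1/p_e$. By the Sherman–Morrison formula, $\Phi H\Theta$ changes by $-\zeta_eZ_e$, where
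$$\zeta_e=\frac{\xi_e}{1+\xi_eF_{ei}}=\xi_e-\frac{\xi_e^2F_{ei}}{1+\xi_eF_{ei}}.$$
Since $|\xi_eF_{ei}|\le2\Lambda/K\le1/2$, we have $|\zeta_e|\le2/p_e$, $\mathbb E\zeta_e^2\le4/p_e$ and $|\mathbb E\zeta_e|\le4\Lambda/K$.

When $n$ coins remain, each is next with probability $1/n$. By Eq. 13, the increment has norm $\lesssim\delta$, conditional mean of norm $\lesssim\delta/n$, and conditional second moments of norm $\lesssim\delta^2/n$. The sum of $1/n$ over all steps is $\lesssim1$.

Apply Eq. 7 to the centered increments and take a union bound over the conditions. With probability at least $1-1/(NL)$, every $\|\Phi H\Theta\|$ is $\lesssim\delta$ up to and including the stopping time. This bound is less than $1$, so on that event every state is good and all coins are revealed. Taking $\Phi=\Theta=I$ and undoing the rescaling gives $z\|\tilde G_z-G_z\|\lesssim\delta$.

**All timescales.** W.h.p. this bound holds at each of the $O(L)$ points $z_0=2^k\lambda\le2N^2\lambda_{\max}$, $k\ge0$. With $P=z_0G_{z_0}$ and $\theta=1-z/z_0$, the resolvent identity gives
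$$z_0(\tilde G_z-G_z)=(I-\theta\tilde P)^{-1}(\tilde P-P)(I-\theta P)^{-1}.$$
Suppose that $z\in[z_0/2,z_0]$, or that $0\le z\le z_0=\lambda$. Since $\|P\|\le z_0/(z_0+\lambda)$, we have $\|\theta P\|\le1/2$ and $\|\theta\tilde P\|\le3/4$. Thus $\tilde G_z$ exists and $(z+\lambda)\|\tilde G_z-G_z\|\lesssim\delta$.

By Eq. 2, every weight before and after pruning has magnitude at most $\lambda_{\max}$, so $\|B\|,\|\tilde B\|\le2N\lambda_{\max}$. For $z\ge N^2\lambda_{\max}$, both $zG_z$ and $z\tilde G_z$ are therefore within $O(1/N)\lesssim\delta$ of $I$. This proves Eq. 3. The synapse count follows from Eq. 2. ∎

### 4.3 Pruning with scaling (Theorem 3)

We use $U^{-1}\preceq2\Lambda C$ and $\sum_e\omega_ev_ev_e^\top\preceq4\gamma U$. Steps 1 and 3 act on disjoint sets of synapses, so their errors add. We bound each by $\epsilon/2$.

**Pairs.** A pair with $p_e<1$ contributes $\xi_eY_e$ to $U^{-1/2}EU^{-1/2}$, where $Y_e=\omega_eU^{-1/2}v_ev_e^\top U^{-1/2}$. Here $\|Y_e\|\le2\Lambda p_e/K$ and $\sum_eY_e\preceq4\gamma I$. Eq. 7 with $\rho=2\Lambda/K$ and $\sigma^2=8\gamma\Lambda/K$ bounds this error by $\epsilon/2$ w.h.p. By Eq. 2, at most $\gamma KN$ paired synapses survive in expectation. This settles the symmetric case.

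**Tags.** The rounding map is odd and nondecreasing, its mean over $\theta$ is $x_i/\Delta_q$, and its level sets have length at most $2\Delta_q$. One sample therefore separates $x_i$ from $s_ex_j$ with probability at most $\mathbb E|v_e^\top x|/\Delta_q\le\sqrt{R_e}/\Delta_q$. A synapse fails all three rounds of resolution $\Delta$ with probability at most $(T\sqrt{R_e}/\Delta)^3$. Summing over resolutions and using Eq. 2,
$$\mathbb E\,\Delta_{q(e)}^2=O(T^2R_e),\qquad\mathbb E[\text{number of pools}]=O(L). \tag{14}$$

Conversely, let $v$ be $\mathbf 1_i$ or $\mathbf 1_i\pm\mathbf 1_k$. The probability that $|v^\top x|\le2\Delta_q$ for all samples of round $q$ is at most $(2\Delta_q/\|v\|_C)^T$. Summed over all $v$ and all rounds with $\|v\|_C>4\Delta_q$, this is $O(N^22^{-T})=O(1/N)$. For the error analysis, assume that none of these events occurs.

In a given round, choose a representative neuron $k$ for each nonzero tag, up to sign. Set $o_i=\pm\mathbf 1_k$ if $\tau_i=\pm\tau_k$, and set $o_i=0$ if $\tau_i=0$. Then
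$$\|\mathbf 1_i-o_i\|_C\le4\Delta_q\ \text{ for all }i,\qquad o_i=s_eo_j\ \text{ for all }e\text{ in pool }q. \tag{15}$$

**The diffusion.** Eq. 6 means $dm=\operatorname{diag}(\sqrt m)\,\Pi\,d\beta$. Here $\Pi$ is the orthogonal projection onto those vectors $y$, supported on surviving synapses, for which $(\sqrt{m_e}\,y_e)_e$ has zero incoming and outgoing sums at each neuron in each pool.

While the set of survivors is fixed, these constraints have constant rank, so the coefficients are smooth. The solution is a bounded martingale and hence has a limit when it leaves this region. We restart it there with fewer synapses. This defines the process for all time.

**Error from the diffusion.** Let $\eta_e=\omega_e(t)-\omega_e$, so that the error is $E_t=\sum_e\eta_e\mathbf 1_iv_e^\top$. Within each pool, the conserved sums and Eq. 15 give
$$\sum_e\eta_eo_iv_e^\top=\sum_e\eta_eo_i\mathbf 1_i^\top-\sum_e\eta_eo_j\mathbf 1_j^\top=0.$$
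Using the conserved sums again, and taking $o_i,o_j$ from the round $q(e)$,
$$E_t=\sum_e\eta_e(\mathbf 1_i-o_i)v_e^\top,\qquad E_t^\top=-\sum_e\eta_es_e(\mathbf 1_j-o_j)v_e^\top,\qquad E_t+E_t^\top=\sum_e\eta_ev_ev_e^\top.$$
Since $\Pi\preceq I$, the covariance of $d\eta$ is at most $\operatorname{diag}\big(\omega_e(t)/(K\Delta_{q(e)}^2)\big)dt$. Let $X=U^{-1/2}E_tU^{-1/2}$. The first two identities and Eq. 15 bound both $dX^\top dX$ and $dX\,dX^\top$ by
$$\frac{32\Lambda}{K}\,U^{-1/2}\Big(\sum_e\omega_e(t)v_ev_e^\top\Big)U^{-1/2}dt.$$
While $\|X\|\le1$, the third identity bounds this in turn by $\sigma^2I\,dt$, where $\sigma^2=192\gamma\Lambda/K$.

Let $\mathcal X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, stopped when $\|X\|=\epsilon/2$. The second derivative of $\operatorname{tr}e^Y$ in a symmetric direction $Z$ is at most $\operatorname{tr}(e^YZ^2)$. By Itô's formula, $e^{-\theta^2\sigma^2t/2}\operatorname{tr}e^{\theta\mathcal X}$ is therefore a supermartingale. Taking $\theta=\epsilon/(2\sigma^2)$, the probability of stopping by time $1$ is at most $2Ne^{-\epsilon^2/(8\sigma^2)}=O(1/N)$. This proves Eq. 4.

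**Number of survivors.** Condition on the pools. Let $\mathcal M=\sum_em_e$, which is conserved, and let $Q$ be $2N$ times the number of pools. Suppose that the number of survivors lies in $(n/2,n]$ with $n\ge4Q$. Then $\operatorname{tr}\Pi\ge n/4$ and $\sum_e\sqrt{m_e}\le\sqrt{n\mathcal M}$. By Itô's formula and Hölder's inequality, $\sum_e\sqrt{m_e}$ has drift
$$-\frac18\sum_e\frac{\Pi_{ee}}{\sqrt{m_e}}\le-\frac{(\operatorname{tr}\Pi)^{3/2}}{8\sqrt{\mathcal M}}\le-\frac{n^{3/2}}{64\sqrt{\mathcal M}}.$$
By localization and optional stopping, the expected time spent in this range is at most $64\mathcal M/n$. Summing over ranges, from any starting point the count falls to $n_0\ge2Q$ or below in expected time at most $64\mathcal M/n_0$.

Markov's inequality, applied on successive time intervals, shows that more than $n_0$ synapses remain at time $1$ with probability at most $2^{-\lfloor n_0/(128\mathcal M)\rfloor}$. The expected count is thus $O(Q+\mathcal M)$. Averaging over the pools with Eqs. 2 and 14 gives $O(NL+\gamma KNT^2)$, which is within the stated bound. ∎

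## 5 A worst-case network

We now prove Theorem 2. Let $q=\lceil\sqrt K\rceil$ and $h=2q+1$. Let $n$ be the largest even integer not exceeding $\min(N/(2h),K\log N)$. Form a chain of $n$ assemblies with neurons $(k,a)$, where $1\le k\le n$ and $a\in\mathbb Z_h$. Neuron $(k,a)$ receives weight $N^{20}$ from $(k,a+1)$, and weight $1$ from each existing neuron $(k\pm1,a+l)$ with $1\le l\le q$. Its leak exceeds its total input by $\eta=N^{-20}$.

The other neurons form a separate circulant tournament of odd size $m\ge N/2-1$, with unit weights and leak $m$, together with at most one isolated neuron of leak $1$. The whole network is diagonally dominant and has no reciprocal connections. It has $\lambda=\eta$ and $\lambda_{\max}\le3N^{20}$.

**Sampling probabilities.** The tournament is normal and has $R_e=2/(2m+1)$, so it keeps $\Omega(KN)$ synapses in expectation. The heavy synapses have $p_e=1$ by Eq. 2.

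On the chain, the vectors constant on assemblies form a subspace invariant under $B$ and $B^\top$. There $B$ acts as $\eta I$ plus $q$ times the Laplacian of a path. On the orthogonal complement, $S\succeq N^{18}I$. Hence each light synapse has $p_e=(1+O(N^{-16}))p$, where $p=K/(2hq)\to1/4$.

Outside an event of probability $o(1)$, we may therefore couple the coins to coins of common bias $p$. Let $X_k$ count the survivors from assembly $k+1$ to assembly $k$, and let $Y_k$ count those in the other direction. These are independent $\operatorname{Bin}(hq,p)$ variables with mean $K/2$.

**Accumulated bias.** On the chain, put $\rho=2\eta\,\tilde G_\eta^\top\mathbf 1$. This vector is nonnegative, sums to $nh$, and solves $(\tilde B-\eta I)^\top\rho=2\eta(\mathbf 1-\rho)$. In this equation the heavy synapses force $\rho$ to lie within $O(N^{-17})$ of its mean $\rho_k$ on each assembly. Summing the equation over the first $k$ assemblies gives
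$$\rho_kX_k-\rho_{k+1}Y_k=O(N^{-10}).$$

Set $\zeta_k=\log(X_k/Y_k)$ if both counts lie in $[K/4,K]$, and $\zeta_k=0$ otherwise. The $\zeta_k$ are i.i.d. and symmetric, with variance $\Theta(1/K)$ and third absolute moment $O(K^{-3/2})$. By the Chernoff and Kolmogorov inequalities, with probability $1-o(1)$ all counts lie in $[K/4,K]$ and all partial sums of the $\zeta_k$ have magnitude at most $\log N$. On this event,
$$\rho_{k+n/2}=\rho_k\,e^{\Sigma_k}+O(N^{-7}),\qquad\Sigma_k=\zeta_k+\dots+\zeta_{k+n/2-1}.$$

Before pruning, $\rho=\mathbf 1$. So Eq. 3 at $z=\eta$ implies $\sum_k(\rho_k-1)^2\le\epsilon^2n$, and at most $n/4$ assemblies have $|\rho_k-1|>2\epsilon$. Then $|\Sigma_k|\le5\epsilon+O(N^{-7})$ for at least half of the indices $k\le n/2$.

By the Berry–Esseen theorem, each such inequality has probability $O(\epsilon\sqrt{K/n}+n^{-1/2})$. Markov's inequality now bounds the probability of Eq. 3 by $O(\epsilon\sqrt{K/n})+o(1)$. By the choice of $n$, this is $O(\epsilon K^{3/4}/\sqrt N)+o(1)$. ∎

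## 6 Extensions

**Networks that are not diagonally dominant.** Outside diagonal dominance, the guarantee in [1] acquires an additive error and still requires symmetry. Theorem 3 keeps the error multiplicative whenever $S\succ0$, at the cost of the factor $\gamma^2$ in the synapse count.

**Nonlinear units.** Let $A$ be normal and diagonally dominant. This class includes the networks of [1] and directed translation-invariant networks such as rings. Let $\phi$ be any nondecreasing 1-Lipschitz function, such as a rectifier or $\tanh$, and consider
$$\dot x=-Dx+\phi(Wx+b(t)).$$
Prune using the covariance of the linear network, and replace $W$ by $W-E$, so that any diagonal correction acts as a self-connection. If Eq. 4 holds with $\epsilon\le1/6$, then for every shared input and initial condition (SI S2),
$$\|x(t)-\tilde x(t)\|^2\le18\epsilon^2\int_0^t\|x\|_S^2. \tag{16}$$

## 7 Discussion

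The covariance score and the noise-prune rule are due to Moore and Chaudhuri [1], building on Spielman and Srivastava [2], and our treatment of reciprocal pairs follows their argument. Young, Scardovi and Leonard [6] proposed the same difference of covariances as an effective resistance for directed graphs. Lemma 1 shows that it bounds the response, which is the property that pruning needs. The later study of noise-prune in [3] is empirical, and the dynamics-based sparsifier of [7] is a global optimization for undirected graphs. To our knowledge, Theorems 1 and 3 are the first guarantees for local, noise-driven pruning of general directed diagonally dominant networks.

Directed graphs can also be sparsified by centralized algorithms. Cohen et al. [8] sample independently inside expanders and then repair the degrees. Jambulapati et al. [9] use pieces of small resistance diameter. Peng et al. [10] have recently shown that $O(N/\epsilon^2)$ edges suffice for Eulerian graphs. Their sparsifiers are smaller than ours and satisfy Eq. 4 with $S$ in place of $U$, and we do not improve on that size. However, these methods decompose the symmetrized graph, whose resistances a non-normal network does not display in its covariance. Theorem 1 uses no decomposition and no rebalancing of the surviving weights, and Theorem 2 shows that its larger size is the true cost of noise-prune.

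Several of our tools are borrowed. The two-sided variance bound for degree-preserving changes within a piece of small diameter comes from [9], as does the observation that projection cannot increase this variance. Revealing randomness in random order with a stopped matrix martingale follows Kyng and Sachdeva [11]. The tags are a signed version of locality-sensitive hashing [12], and the absorbed diffusion resembles the walk of Lovett and Meka [13]. The duality step in SI S1 comes from Kato's theory of smooth perturbations [14]. The mechanism in Section 5 is that of a random walk in a random environment [15].

The results have limits. The bounds depend on $\log\kappa$, and we have not optimized the powers of $L$. As in [1], covariances are assumed to be known exactly. The scaling rule also assumes independent activity samples and instantaneous homeostasis. Its projection is the limit of alternately normalizing inputs and outputs, but we do not bound the rate of that convergence. Nonlinear networks with non-normal coupling remain open.

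The two rules suggest a specific role for homeostasis during pruning. Independent decisions at synapses suffice to remove almost all connections of a large dense network. Pruning further requires some control of accumulated directional bias, and scaling among synapses with similar levels of correlation is enough to provide it.

## Broader Impact

This work is a mathematical analysis of idealized networks and uses no experimental data. We see no direct ethical concerns.

## Supplementary Information

### S1 Consequences of the two similarity measures

**Singular values.** Assume Eq. 3 with $\epsilon<1/2$. Given $z>0$ and $x$ with $\|Bx\|\le z\|x\|$, set $\tilde x=\tilde G_z(zI+B)x$. Then
$$\|\tilde x-x\|\le2\epsilon\|x\|,\qquad\tilde B\tilde x=Bx+z(x-\tilde x).$$
Hence $\|\tilde B\tilde x\|\le z\frac{1+2\epsilon}{1-2\epsilon}\|\tilde x\|$. Take $z$ to be the $k$th smallest singular value of $B$, and let $x$ range over the span of the corresponding first $k$ right singular vectors. The map $x\mapsto\tilde x$ is injective, so the min–max principle bounds the $k$th smallest singular value of $\tilde B$ by $z\frac{1+2\epsilon}{1-2\epsilon}$. Exchanging the two networks gives the reverse bound.

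**Eigenpairs.** If $Bx=\mu x$ and $\|x\|=1$, take $z=|\mu|$ above. Then $\|\tilde x-x\|\le2\epsilon$, and $(\tilde B-\mu I)\tilde x=(z+\mu)(x-\tilde x)$ has norm at most $4\epsilon|\mu|$. The networks can again be exchanged. In particular, if $B$ is normal, every eigenvalue of $\tilde B$ lies within relative distance $4\epsilon/(1-2\epsilon)$ of an eigenvalue of $B$.

**Trajectories.** Suppose that $\dot y=-By+U^{1/2}f$ and $y(0)=0$. Truncate $f$ to $[0,t]$. Lemma 1 and Plancherel's theorem give the first inequality below. Integrating $\frac d{dt}\|y\|^2\le2y^\top U^{1/2}f$ then gives the second:
$$\int_0^t\|y\|_U^2\le\int_0^t\|f\|^2,\qquad\|y(t)\|^2\le2\int_0^t\|f\|^2. \tag{17}$$
The same holds with $B^\top$ in place of $B$. Taking the adjoint of the map $f\mapsto y(t)$ for $B^\top$ yields $\int_0^\infty\|e^{-Bt}x_0\|_U^2\,dt\le2\|x_0\|^2$.

Now assume Eq. 4. The difference $y=x-\tilde x$ solves the equation above with $f=U^{-1/2}E\tilde x$, and $\|f\|\le\epsilon(\|x\|_U+\|y\|_U)$. The first inequality of Eq. 17 gives
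$$\int_0^t\|y\|_U^2\le\int_0^t\|f\|^2\le\epsilon'^2\int_0^t\|x\|_U^2.$$
When $b=0$, the second inequality of Eq. 17 and the adjoint bound give $\|y(t)\|^2\le4\epsilon'^2\|x_0\|^2$. This proves Eq. 5.

### S2 Nonlinear units

Here $U=S$. Put $y=x-\tilde x$ and $f=E\tilde x$. The arguments of $\phi$ in the two networks differ by $Wy+f$, and the values differ by $\dot y+Dy$. Since $\phi$ is nondecreasing and 1-Lipschitz,
$$(\dot y+Dy)_i\,(f-By-\dot y)_i\ge0\qquad\text{for each }i.$$
Divide by $D_{ii}$, sum over $i$, and complete the square in $\dot y$ to obtain
$$\tfrac12\tfrac d{dt}\|y\|^2\le y^\top f-\|y\|_S^2+\tfrac14\|f-By\|_{D^{-1}}^2.$$
Diagonal dominance gives $S\preceq2D$. Together with Cauchy–Schwarz in each row, it also gives $\|By\|_{D^{-1}}^2\le2\|y\|_S^2$. With $\alpha=\|y\|_S$ and $\beta=\|f\|_{S^{-1}}$, the right side is therefore at most
$$\alpha\beta-\alpha^2+\tfrac12(\alpha+\beta)^2\le-\tfrac14\alpha^2+\tfrac92\beta^2.$$
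Eq. 4 gives $\beta^2\le2\epsilon^2(\|x\|_S^2+\alpha^2)$. For $\epsilon\le1/6$, the last expression is thus at most $9\epsilon^2\|x\|_S^2$. Integrating proves Eq. 16.
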